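# A Rearrangement Theorem for the Extended Kriging Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended Kriging formula expresses the predictor from infinitely many observations as an eigenfunction series built from an auxiliary measure. Two given measures almost surely yield the same predictor. Here we fix the observed function and let the measure vary. For a class of kernels that includes the Matérn kernels of every smoothness and dimension, we characterize the data for which the series converges for all measures. The main condition is Aronszajn's inequality with absolute values inserted. For typical data, even the sum can depend on the measure. If the Brownian sheet is observed on a quarter-disc, then almost surely every continuous solution of the associated boundary value problem is the uniform sum for some measure. For a $C^1$ separation line we find all the sums, and show that ambiguity begins when the tangent has modulus of continuity $\sqrt{h/\log\log(1/h)}$.

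*Keywords:* Kriging, Karhunen-Loève expansion, reproducing kernel Hilbert space (RKHS), Matérn kernel, rearrangement, Brownian sheet, separation line

## 1. Introduction

Let $(Y_x)_{x\in\mathcal X}$ be a centered Gaussian process with continuous paths on a compact metric space, with covariance $K$ and RKHS $\mathcal H$. Let $\mathcal S\subset\mathcal X$ be closed and let $\mu$ be a finite measure with support $\mathcal S$. Denote by $\lambda_1\ge\lambda_2\ge\dots>0$ and $\phi_n$ the eigenvalues and normalized eigenfunctions of the operator with kernel $K$ on $L^2(\mathcal S,\mu)$. The eigenvalue equation extends each $\phi_n$ to $\mathcal X$. For a function $y$ observed on $\mathcal S$, Bay and Gauthier [1] propose the predictor

$$\sum_n\phi_n(x)\int_{\mathcal S}\phi_n(s)y(s)\,\mu(ds).\tag{1}$$

They prove that, for each $\mu$ and almost every path, (1) converges uniformly to the conditional mean. If $y$ is the restriction of an element of $\mathcal H$, it converges for all $\mu$ to the same sum [1, theorem 2.2 and remark 5].

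The exceptional null set depends on $\mu$, however, and an observer holds a single function $y$. We therefore ask: *for a fixed $y$, when does (1) converge for every $\mu$, and which sums can it have otherwise?*

Changing $\mu$ turns out to act like rearranging a numerical series. Section 2 identifies the counterpart of unconditional convergence, with no Markov property or one-dimensional structure assumed. Section 3 proves two counterparts of Riemann's rearrangement theorem for the Brownian sheet.

The earlier convergence results that we know keep the measure fixed (see [1, 2]), while [3] concerns continuity with respect to the data. The closest questions appear to be the convergence of Fourier series under every change of variable [4], and the prescription of Brownian quadratic variation by path-dependent partitions [5]. We use Dudley's theorem on lower layers [6], a zero-one argument of Itô and Nisio [7], and the covering method behind Taylor's theorem on Brownian variation [8]. The fact that a ridge estimator is an average of interpolants is known (see [9]).

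## 2. Main results

We assume that $\mathcal S$ has no isolated point and that $\mathcal S^\circ=\{s\in\mathcal S:K(s,s)>0\}$ is dense in $\mathcal S$. On $\mathcal S^\circ$, the kernel is assumed to be strictly positive definite and to take positive values. A *datum* is a function $y\in C(\mathcal S)$ vanishing outside $\mathcal S^\circ$.

The letters $U,V,W$ denote finite subsets of $\mathcal S^\circ$, and $\nu,\rho,\alpha$ denote finitely supported real families on $\mathcal S^\circ$. We write
$$k_x=K(x,\cdot),\qquad K\nu=\sum_s\nu_sk_s,\qquad \nu\cdot y=\sum_s\nu_sy(s).$$
Unmarked norms and scalar products are those of $\mathcal H$, and $\mathcal H_{\mathcal S}$ is the closed span of the $k_s$, $s\in\mathcal S$. The simple Kriging interpolant on $V$ is $P_Vy$.

Series (1) equals $\sum\eta_ne_n$, where
$$e_n=\sqrt{\lambda_n}\,\phi_n,\qquad\eta_n=\lambda_n^{-1/2}\int\phi_ny\,d\mu .$$
The $e_n$ form an orthonormal basis of $\mathcal H_{\mathcal S}$. Neither $e_n$ nor $\eta_n$ changes when $\mu$ is multiplied by a constant. Any orthonormal basis may be chosen in a multiple eigenspace.

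Recall that $y\in\mathcal H|_{\mathcal S}$ if and only if $(\nu\cdot y)^2\le C\sum_s\nu_sK\nu(s)$ for some $C$ and all $\nu$ (see [10]). Let $A(y)\in[0,\infty]$ be the best constant in the weaker inequality

$$(\nu\cdot y)^2\le A(y)^2\sum_s|\nu_s\,K\nu(s)|.\tag{2}$$

**Theorem 2.1 (*Coefficients*)**

*For every datum, $A(y)=\sup_{\mu,n}|\eta_n|$. If this number is finite, then (1) converges to $y$ uniformly on $\mathcal S$ for every $\mu$.*

The converse needs a hypothesis. Call $K$ *local* if, for any disjoint closed sets $E_1,E_2\subset\mathcal X$, there are a constant $C$ and a continuous $\chi:\mathcal X\to[0,1]$, equal to $0$ on $E_1$ and to $1$ on $E_2$, such that $\chi\mathcal H\subset\mathcal H$ and

$$|\langle\chi u,h\rangle-\langle u,\chi h\rangle|\le C\|u\|_\infty\|h\|\tag{3}$$

whenever $h=K\nu$, $u=K\rho$ and $\rho_su(s)\le0$ outside $E_1\cup E_2$. All Matérn kernels are local, both on a torus and on a compact $\mathcal X\subset\mathbb R^d$ containing $\mathcal S$ in its interior (Appendix A).

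**Theorem 2.2 (*Convergence for all measures*)**

*Let $K$ be local. Series (1) converges uniformly on $\mathcal X$ for every $\mu$ if and only if*

*(a) $A(y)<\infty$, and*

*(b) $P_Vy$ converges uniformly on $\mathcal X$ along the finite sets $V$, directed by inclusion.*

*The sum is then the limit in (b), whatever $\mu$. If $A(y)=\infty$, the partial sums are unbounded in $C(\mathcal X)$ for a set of probability measures that is residual in the weak topology.*

**Remark 1 :** When $\mathcal S=\mathcal X$, condition (a) alone is necessary and sufficient, by theorem 2.1. It can hold outside $\mathcal H$ in every dimension (Appendix B). It fails for almost every path, since the $\eta_n$ are then independent $N(0,1)$ variables. For local kernels, the null set in [1] therefore cannot be chosen independently of $\mu$. □

We first set up some tools, in which $\mu$ may have any support. Put
$$T_\mu=\int k_s\otimes k_s\,\mu(ds),\qquad b_\mu=\int y(s)k_s\,\mu(ds).$$
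Both are norm-continuous functions of $\mu$ for the weak topology, because the integrands are continuous on a compact space. We have $T_\mu e_n=\lambda_ne_n$ and $\langle b_\mu,e_n\rangle=\lambda_n\eta_n$. Hence the cut-off sum
$$\Pi^\mu_\lambda y=\sum_{\lambda_n>\lambda}\eta_ne_n$$
is continuous at $\mu$ if $\lambda>0$ is not an eigenvalue. The ridge estimator $m_\mu=(I+T_\mu)^{-1}b_\mu$ and its error $N_\mu(y)=\|y-m_\mu\|_{L^2(\mu)}$ are continuous everywhere. Expansion in eigenfunctions gives, for $t>0$,

$$m_{t\mu}=\int_0^\infty\Pi^\mu_{\lambda/t}y\,\frac{d\lambda}{(1+\lambda)^2},\qquad N_{t\mu}(y)^2\ge\sum_n\frac{t\lambda_n\eta_n^2}{(1+t\lambda_n)^2}.\tag{4}$$

In particular, if (1) converges uniformly to $F$, so does $m_{t\mu}$ as $t\to\infty$.

On a finite set we also allow infinite weights $w\in[0,\infty]^V$. With $p_s=w_s/(1+w_s)$, define $m_w=K\alpha$ and the residual $r=y-m_w$ by
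$$(1-p_s)\alpha_s=p_sr(s),\qquad s\in V.$$
A solution of the homogeneous system satisfies $\alpha\cdot K\alpha\le0$. So $\alpha$ is unique and continuous in $w$. The error
$$N_w(y)^2=\alpha\cdot r=\sum_{w_s<\infty}w_sr(s)^2$$
is continuous in $w$ and quadratic in $y$.

Suppose $w_v=0$. Let $g\in\mathcal H_{\mathcal S}$ be the residual of the datum $k_v$, and put $\tau=g(v)=\|g\|^2+N_w(k_v)^2>0$. Substitution shows that raising $w_v$ to $z\in[0,\infty]$ changes $m_w$ into

$$m_w+\frac{z}{1+z\tau}\,r(v)\,g.\tag{5}$$

This has three consequences.

- **(i)** $N_w(y)$ changes by at most $\frac32|r(v)|/\sqrt\tau$.
- **(ii)** For $z=1/\tau$, the site $v$ contributes $r(v)^2/(4\tau)$ to the new squared error.
- **(iii)** Each weight moves $m_w$ along a segment. So if $w=\infty$ on $W$, then $m_w$ is a convex combination of the $P_Uy$ with $W\subset U\subset V$.

**Lemma 2.1**

*Let $(s_n)$ be a dense sequence of distinct points of $\mathcal S^\circ$, and $V_n=\{s_1,\dots,s_n\}$. There is a measure of support $\mathcal S$ for which the $n$-th partial sum of (1) is uniformly within $1/n$ of $P_{V_n}y$, for all $n$.*

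**Proof:** A measure $\sum_{i\le n}c_i\delta_{s_i}$ with $c_i>0$ has exactly $n$ positive eigenvalues, and its series sums to $P_{V_n}y$. By continuity of cut-off sums, there is $\varepsilon_n>0$ such that adding a measure of mass at most $\varepsilon_n$ moves the $n$-th partial sum by at most $1/n$. Choose successively $c_j\le2^{-j}\min_{n<j}\varepsilon_n$. ■

Call $\nu$ *aligned* if $\nu_sK\nu(s)\ge0$ for all $s$, and *strictly aligned on $V$* if it is supported by $V$ and these products are positive there. For $W\subset V$, let $a(y;V,W)$ be the maximum of $\nu\cdot y$ over aligned $\nu$ supported by $V$, with $\|K\nu\|\le1$ and $K\nu=0$ on $W$. The next lemma is the central point: the largest ridge error is carried by a single aligned family.

**Lemma 2.2**

*Let $N$ be the maximum of $N_w(y)$ over $w\in[0,\infty]^V$ with $w=\infty$ on $W$. Then $a(y;V,W)=2N$. Moreover,*
$$A(y)=\sup_Va(y;V,\emptyset)=2\sup_\mu N_\mu(y).$$

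**Proof:** Let $\nu$ be supported by $V$, with $K\nu=0$ on $W$. Take $w_s=|\nu_s/K\nu(s)|$, and $w_s=\infty$ where $K\nu(s)=0$. Then

$$|\nu\cdot y|=|\nu\cdot r+\alpha\cdot K\nu|\le2\sum_{w_s<\infty}|\nu_sr(s)|\le2N\Big(\sum_s|\nu_sK\nu(s)|\Big)^{1/2}.\tag{6}$$

Thus $a(y;V,W)\le2N$.

Conversely, let $w$ be a maximizer. If $w_s<\infty$ and $\alpha_s=0$, we may set $w_s=0$ without changing the solution. Discard the sites of weight zero. On the remaining sites, let $\mathbf K$ be the covariance matrix and $D=\operatorname{diag}(1/w_s)$. Then $\alpha=(\mathbf K+D)^{-1}y$ and $N^2=\alpha^TD\alpha$. Put
$$\nu=2(\mathbf K+D)^{-1}D\alpha .$$
The derivative of $N_w(y)^2$ with respect to $D_{ss}$ is $\alpha_s(\alpha_s-\nu_s)$. It vanishes when $D_{ss}>0$, so $D\nu=D\alpha$, and therefore $\mathbf K\nu=D\nu$. Hence $\nu$ is aligned, $K\nu=0$ on $W$, and
$$\|K\nu\|^2=N^2,\qquad\nu\cdot y=\nu^T(\mathbf K+D)\alpha=2N^2 .$$
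This proves the first assertion. The second follows from (6) with $W=\emptyset$ and from the continuity of $N_\mu$. ■

**Lemma 2.3**

*Let $\nu$ be aligned, with $\|K\nu\|=1$. There are finitely supported probability measures $\mu_j$, each having a simple eigenvalue whose pair $(\eta,e)$ tends to $(\nu\cdot y,K\nu)$. If $K\nu$ vanishes on the support $W\subset\mathcal S^\circ$ of a finitely supported probability measure $\mu_0$, we can require $\mu_j\to\mu_0$.*

**Proof:** Take $W=\emptyset$ for the first assertion. Choose $V\supset W\cup\operatorname{supp}\nu$ such that each $s\in W$ has a nonzero Kriging weight in the prediction from $W$ of some point of $V\setminus W$. Any point close enough to $s$ will do.

The families $\rho$ on $V$ with $K\rho=0$ on $W$ are parametrized by their restrictions to $V\setminus W$. There $K\rho=\mathbf K'\rho$, where $\mathbf K'$ is a positive definite Schur complement. Each coordinate $\rho_s$, $s\in W$, is a nonzero linear form in the parameters.

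On $V\setminus W$, choose signs $\epsilon_s$ with $\epsilon_s\nu_s\ge0$ and $\epsilon_sK\nu(s)\ge0$. A minimizer of $\rho^T\mathbf K'\rho$ on the simplex $\{\epsilon_s\rho_s\ge0,\ \sum\epsilon_s\rho_s=1\}$ satisfies $\epsilon_s(\mathbf K'\rho)_s>0$ for all $s$. Move it slightly into the relative interior and add a small multiple of it to $\nu$. After a further small perturbation, we may thus assume that $\nu_sK\nu(s)>0$ on $V\setminus W$, while $K\nu(s)=0$ and $\nu_s\ne0$ on $W$.

For large $t$, perturb $\nu$ into $\nu'$ by prescribing $K\nu'(s)=\nu_s/(t\mu_0\{s\})$ on $W$ and $K\nu'=K\nu$ on $V\setminus W$. Then $\nu'$ is strictly aligned on $V$. For the weights $w_s=\nu'_s/K\nu'(s)$, the function $K\nu'$ is an eigenfunction with eigenvalue $1$ and coefficient $\eta=\nu'\cdot y/\|K\nu'\|$. If $W\neq\emptyset$, the normalized weights tend to $\mu_0$ as $t\to\infty$.

The multiplicity of this eigenvalue is the corank of $\operatorname{diag}(1/w_s)-\mathbf K$. Multiplying on both sides by $\operatorname{diag}(\nu')$ gives the Laplacian of the complete graph on $V$ with conductances $K(s,s')\nu'_s\nu'_{s'}$. A principal cofactor of this matrix is a polynomial in $\nu'$, and it is nonzero at $(1,\dots,1)$. An arbitrarily small perturbation of $\nu'$ therefore makes the eigenvalue simple. ■

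**Proof of theorem 2.1 :** By (4) and lemma 2.2, $|\eta_n|\le2N_{\mu/\lambda_n}(y)\le A(y)$. Lemmas 2.2 and 2.3 give the reverse inequality for the supremum, since a simple eigenpair persists when a small measure of full support is added.

Let $A=A(y)<\infty$. By (4) and the Schwarz inequality,

$$\Big|\sum_{k\le n}\eta_ke_k(x)-m_{\mu/\lambda_n}(x)\Big|^2\le\frac{A^2}4\sum_k\min\Big(\frac{\lambda_k}{\lambda_n},\frac{\lambda_n}{\lambda_k}\Big)e_k(x)^2 .\tag{7}$$

The set of the $k_x$ is compact in $\mathcal H$, so $\sum e_k(x)^2$ converges uniformly. Hence (7) tends to zero uniformly on $\mathcal X$.

By (ii) and lemma 2.2, we have

$$|r(v)|\le A\sqrt\tau\tag{8}$$

in (5). Approximating $t\mu$ by finitely supported measures avoiding $v$, we get
$$|y(v)-m_{t\mu}(v)|^2\le A^2\langle k_v,(I+tT_\mu)^{-1}k_v\rangle=A^2\sum_k\frac{e_k(v)^2}{1+t\lambda_k}.$$
This tends to zero uniformly on $\mathcal S$ as $t\to\infty$. ■

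**Proof of theorem 2.2 :** *Sufficiency.* Let $F$ be the limit in (b). By (7), it is enough to prove that $m_{t\mu}\to F$. Choose $W$ with $\|P_Uy-F\|_\infty\le\varepsilon$ for all $U\supset W$. Choose measures $\mu_t\to\mu$, finitely supported in $\mathcal S^\circ\setminus W$, with $\|m_{t\mu_t}-m_{t\mu}\|\to0$.

Starting from $t\mu_t$, raise the weights on $W$ to infinity, one at a time. By (iii), the new estimator is within $\varepsilon$ of $F$. By (5) and (8), it differs from $m_{t\mu_t}$ by a function $u_t\in\mathcal H_{\mathcal S}$ with
$$\|u_t\|\le A|W|,\qquad\int u_t^2\,d\mu_t\le A^2|W|^2/t .$$
The family $(u_t)$ is relatively compact in $C(\mathcal X)$. Its cluster points as $t\to\infty$ belong to $\mathcal H_{\mathcal S}$ and vanish on $\mathcal S$, so they are zero. Thus $m_{t\mu}\to F$.

*Necessity of (b).* If $(P_Vy)$ is not Cauchy, it fails to be Cauchy along some increasing sequence of finite sets with dense union. Lemma 2.1 then gives a divergent series.

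*Necessity of (a).* Suppose the partial sums are bounded for a non-meagre set of probability measures. We show that $A(y)<\infty$. This also proves the last assertion, as the measures of full support form a dense $G_\delta$.

*Step 1: uniform bounds.* The function $\mu\mapsto\sup_\lambda\|\Pi^\mu_\lambda y\|_\infty$ is lower semicontinuous. It is therefore bounded, by $C$ say, on a nonempty open set. This set contains two measures with disjoint finite supports $W_1,W_2\subset\mathcal S^\circ$. Let $E_1,E_2$ be disjoint closed neighbourhoods of these supports, and let $(W,E)$ be either pair $(W_i,E_i)$.

Add large multiples of the corresponding measure to any finite weights and use (4). In the limit,

$$\|m_w\|_\infty\le C\quad\text{whenever }w=\infty\text{ on }W.\tag{9}$$

The term of a simple eigenvalue is a difference of two cut-off sums. So lemma 2.3 gives

$$|\nu\cdot y|\,\|K\nu\|_\infty\le2C\quad\text{for aligned }\nu\text{ with }\|K\nu\|=1,\ K\nu|_W=0.\tag{10}$$

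*Step 2: a bound away from $E$.* Fix $v\in\mathcal S^\circ\setminus W$ in the interior of $E$. By locality, some $\psi\in\mathcal H$ equals $1$ at $v$ and vanishes on $W$ and outside $E$. Put $\sigma=1/\|\psi\|$ and $\theta=1/(2\|k_v\|)$.

Let $W\subset V\subset W\cup(\mathcal S^\circ\setminus E)$ and $a=a(y;V\cup\{v\},W)$. Take maximizing weights in lemma 2.2 and set $w_v=0$. In (5) we then have $\langle g,\psi\rangle=1$, so $\tau\ge\sigma^2$. Also $|r(v)|\le C+\|y\|_\infty$ by (9). Now set $w_v=1/\tau$. By (i), applied twice, and (ii),
$$N_w(y)\ge\frac a2-\frac{3(C+\|y\|_\infty)}\sigma,\qquad N_w(k_v)\ge\frac\sigma2 .$$
By the parallelogram law, there are $a_0$ and $c>0$, independent of $V$, such that $a\ge a_0$ implies $2N_w(y\pm\theta ak_v)\ge(1+c)a$ for one of the signs. Lemma 2.2 then provides an aligned $\nu$ on $V\cup\{v\}$, as in (10), with
$$\nu\cdot y\pm\theta aK\nu(v)\ge(1+c)a .$$
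But $\nu\cdot y\le a$ and $\theta|K\nu(v)|\le1/2$. Hence $|K\nu(v)|\ge c/\theta$ and $\nu\cdot y\ge a/2$, and (10) gives $a\le4C\theta/c$.

Consequently, $N_w(y)$ is bounded over all weights that are infinite on $W$ and zero on $E\setminus W$.

*Step 3: gluing.* Let $\nu$ be strictly aligned on its support, with $h=K\nu$ of norm $1$. Put $w_s=\nu_s/h(s)$ on this support, so that $\sum w_sh(s)^2=1$. Let $w^i$ equal $w$ outside $E_i$, infinity on $W_i$, and zero elsewhere. Denote its estimator, residual and error by $m_i,r_i,N_i$. With $\chi_1=\chi$ and $\chi_2=1-\chi$,
$$\langle m_i,\chi_ih\rangle=\nu\cdot(\chi_ir_i)\le N_i .$$
Write $y=\sum_i\chi_i(r_i+m_i)$ and $u=m_1-m_2$. We obtain
$$\nu\cdot y\le2N_1+2N_2+\langle\chi u,h\rangle-\langle u,\chi h\rangle .$$
Outside $E_1\cup E_2$, the coefficient of $k_s$ in $u$ is $-w_su(s)$. So (3), (9) and step 2 bound the right-hand side independently of $\nu$. Strictly aligned families approximate all aligned ones, as in the proof of lemma 2.3. Lemma 2.2 now gives $A(y)<\infty$. ■

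## 3. Illustration: Rearranging the Brownian Sheet

Let $B$ be the Brownian sheet, with covariance $(x_1\wedge x_1')(x_2\wedge x_2')$. A function $F\in C(\mathcal X)$ is called a *sum* of $y$ if (1) converges uniformly to $F$ for some $\mu$ of support $\mathcal S$.

By lemma 2.1, every uniform limit of Kriging interpolants along a dense sequence is a sum. In both cases below, every datum is a uniform limit of elements of $\mathcal H|_{\mathcal S}$. So (1) converges to $y$ in $L^2(\mu)$, and every sum equals $y$ on $\mathcal S$.

Both constructions use the following device. Consider $N$ consecutive *cells*, the exit node of each being the entry node of the next. Each cell has a family of *chains*, that is, finite sequences of nodes from its entry to its exit. This family is stable under deletion of interior nodes. Each link between successive nodes has a *gain*, which depends only on these two nodes.

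**Lemma 3.1**

*Suppose all links have gain at most $\delta$ in modulus. Suppose each cell has a chain of total gain $\ge-\delta/N$ and a chain of total gain $\le\delta/N$. Then one chain can be chosen in each cell so that the accumulated gain is at most $4\delta$ in modulus at every node.*

**Proof:** Suppose the accumulated gain $e$ at the entry of a cell is $\le0$, the other case being symmetric. Replace the first given chain by its subchain of largest total gain. Every initial portion now has gain $\ge-\delta$, since otherwise a single link would do better.

Follow this chain, but jump to the exit as soon as the accumulated gain becomes positive. The accumulated gain at the exit lies in $[-2\delta,2\delta]$ or in $[e-\delta/N,0]$. By induction, its modulus is at most $3\delta$ at all exits, and at most $4\delta$ inside the cells. ■

### 3.1. The quarter-disc case

Let $\mathcal X=[0,1]^2$ and $\mathcal S=\{x\in\mathcal X:x_1^2+x_2^2\le1\}$. We read $\partial_1\partial_2F=0$ as the vanishing of rectangular increments.

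**Theorem 3.1 (*Rearrangement*)**

*Almost surely, the sums of $y=B|_{\mathcal S}$ are exactly the continuous solutions of*
$$F=y\ \text{ on }\mathcal S,\qquad\frac{\partial^2F}{\partial x_1\partial x_2}=0\ \text{ on }\mathcal X\setminus\mathcal S.$$
*In particular, at any $x\notin\mathcal S$, every real number is the value of a sum.*

**Proof:** The equation holds for each $k_s$, hence for each sum. Its continuous solutions are given outside $\mathcal S$ by

$$F(x)=y(t,x_2)+\Phi(x_1)-\Phi(t),\qquad t=\sqrt{1-x_2^2},\tag{11}$$

where $\Phi=F(\cdot,1)$ is any continuous function with $\Phi(0)=0$. Fix such an $F$.

*Staircases.* A staircase $\Gamma$ is a path in $\mathcal S$ from the vertical axis to the horizontal axis, made of finitely many steps to the right or downward. Let $\Lambda_\Gamma$ be the closed region under it. Let $I_\Gamma(t)$ be the sum of the increments of $y$ along its horizontal steps, up to abscissa $t$. Let $F_\Gamma(x)$ be the total rectangular increment of $y$ over $[0,x]\cap\Lambda_\Gamma$.

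Then $F_\Gamma=y$ on $\Lambda_\Gamma$. Elsewhere,
$$F_\Gamma(x)=y(t,x_2)+I_\Gamma(x_1)-I_\Gamma(t),$$
where $t$ is the last abscissa at which $\Gamma$ has height at least $x_2$, or $0$ if there is none. Comparison with (11) shows that

$$\Gamma\to\text{the unit arc and }\|I_\Gamma-\Phi\|_\infty\to0\quad\Longrightarrow\quad\|F_\Gamma-F\|_\infty\to0 .\tag{12}$$

Dudley [6] proved that white noise is almost surely unbounded on the lower layers of a square, that is, on the subsets stable under decreasing the coordinates. Staircase layers with rational corners are $L^2$-dense among them. By symmetry and the zero-one law, their supremum is $+\infty$ and their infimum is $-\infty$. By scaling, this holds almost surely in all rational rectangles, hence in all rectangles. We work on this event, which does not depend on $F$.

Cover the arc of radius $1-2^{-k}$ by consecutive small rectangles with their upper left and lower right corners on it. These are the cells. A chain is a sequence of points with non-decreasing abscissae and non-increasing ordinates. The link from $p$ to $p'$ goes right and then down, and its gain is
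$$y(p_1',p_2)-y(p)-\Phi(p_1')+\Phi(p_1).$$
These gains are uniformly small if the cells are small. Up to a constant, the total gain of a chain is the white noise mass of the part of the cell under it. It is therefore unbounded in both directions. Lemma 3.1 yields staircases $\Gamma_k$ tending to the unit arc, with increasing regions, such that $I_{\Gamma_k}\to\Phi$ uniformly.

*Ordering the observations.* Let $\mathcal G$ be a product grid of $\mathcal X$ containing the corners of $\Gamma$, and $V=\mathcal G\cap\Lambda_\Gamma\cap\mathcal S^\circ$. Observing $B$ on $V$ amounts to observing the white noise masses of the grid rectangles in $\Lambda_\Gamma$. Hence $P_Vy$ is the bilinear interpolant of $F_\Gamma$ on $\mathcal G$. Its distance to $F$ is at most $\|F_\Gamma-F\|_\infty$ plus the largest oscillation of $F$ on a grid rectangle.

Choose nested grids $\mathcal G_k$ adapted to $\Gamma_k$, with mesh tending to zero. We pass from $(\Gamma_k,\mathcal G_k)$ to $(\Gamma_{k+1},\mathcal G_{k+1})$ one point at a time, in two stages.

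First, insert the new grid lines one by one. Insert the points of each line in $\Lambda_{\Gamma_k}$ in order, starting from the axis. Each point splits one rectangle. Let $P$ and $P'$ be the interpolants before and after the insertion of a whole horizontal line. When the line has been inserted up to abscissa $t$, the interpolant is
$$P(x)+(P'-P)(x_1\wedge t,x_2).$$
Its error is thus at most three times the larger of the errors of $P$ and $P'$. Vertical lines are symmetric.

Second, add the rectangles between $\Gamma_k$ and $\Gamma_{k+1}$, column by column from the left, and upward in each column. Each rectangle adds one point. An intermediate staircase follows $\Gamma_{k+1}$, crosses one column horizontally, and then follows $\Gamma_k$. So (12) applies uniformly to all these staircases.

We have built a dense sequence along which the interpolants converge uniformly to $F$. ■

**Remark 2 :** There is no conflict with [1], since the measure depends on the path. The proof also says something about finite simple Kriging. Exact observations at a dense sequence of sites, suitably chosen after seeing the path, make the predictors converge uniformly to any prescribed solution (11). □

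### 3.2. The separation line case

Let $\mathcal S=\{s(t)=\ell(t)(1-t,t):0\le t\le1\}$. We assume that $\ell$ is positive and $C^1$, that $s_1$ is strictly decreasing, and that $s_2$ is strictly increasing. Let $\mathcal X=[0,\ell(0)]\times[0,\ell(1)]$.

Write a datum as $y(s(t))=\ell(t)f(t)$. For $y=B|_{\mathcal S}$, the function $f=\beta$ is a standard Brownian bridge. The increment of a function over an interval $J$ is written $f(J)$.

Put $G(t)=\ell(t)t(1-t)$ and $G_x(t)=K(x,s(t))/\ell(t)$. If $h=K\alpha$, its restriction to $\mathcal S$ is $\ell f_h$ with $f_h$ polygonal, and $h(x)=\int G_x'\,df_h$.

Define $t_1,t_2$ by $x_i=s_i(t_i)$. Then $G_x'=a_x+b_xG'$, with the following values.

- Before both $t_i$: $a_x=x_1$ and $b_x=0$.
- After both $t_i$: $a_x=-x_2$ and $b_x=0$.
- Between them, for $x$ above the line: $a_x=0$ and $b_x=1$.
- Between them, for $x$ below the line: $b_x=-x_1x_2/(s_1s_2)$ and $a_x=-(1-2t)\ell b_x$.

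In the last case, each $x_i/s_i$ is monotone and at most $1$. So $a_x$ and $b_x$ are bounded and of bounded variation, uniformly in $x$. For continuous $\Phi$, set
$$F_\Phi(x)=\int_0^1a_x\,df+\int_0^1b_x\,d\Phi .$$
This depends continuously on $(f,\Phi)$ for the uniform norms. Its value at the upper corner of $\mathcal X$ is $\Phi(1)-\Phi(0)$. The conditional mean of $B$ is $F_M$, where $M(t)=\int_0^tG'\,d\beta$ is the continuous Wiener integral.

**Theorem 3.2 (*Sums on a separation line*)**

*There are deterministic numbers $\kappa(J)\in[0,\infty]$, indexed by the rational intervals $J\subset[0,1]$, such that almost surely the sums of $B|_{\mathcal S}$ are exactly the functions*
$$F_{M+\Psi},\qquad\Psi\in C[0,1],\quad\Psi(0)=0,\quad|\Psi(J)|\le\kappa(J)\ \text{ for all }J.$$
*Let $\omega$ be the modulus of continuity of $\ell'$, and $\omega_0(h)=\sqrt{h/\log\log(1/h)}$.*

*(a) If $c=\limsup_{h\to0}\omega(h)/\omega_0(h)$, then $\kappa(J)\le Cc|J|$ with $C$ absolute. In particular, the conditional mean is the only sum if $\omega=o(\omega_0)$.*

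*(b) There is a line with $\omega=O(\omega_0)$ for which the values of the sums at the upper corner form a nondegenerate compact interval.*

*(c) There is a line with $\omega(h)=O(\sqrt h)$ for which $\kappa\equiv\infty$, so that every $F_\Phi$ is a sum.*

**Proof:** Let $\underline R(J)$ and $\overline R(J)$ be the lower and upper limits of

$$\sum_{I\in\pi}\frac{G(I)f(I)}{|I|}=\int_JG'\,df_\pi\tag{13}$$

as the mesh of the partition $\pi$ of $J$ tends to zero. Here $f_\pi$ is the polygonal interpolant. By continuity, rational partitions give the same limits. We first prove, for any datum, that the sums are the $F_\Phi$ with $\Phi$ continuous, $\Phi(0)=0$ and

$$\underline R(J)\le\Phi(J)\le\overline R(J)\quad\text{for all rational }J.\tag{14}$$

*Every such $F_\Phi$ is a sum.* Given a rational partition $\pi_k$, subdivide it into small rational cells. Chains are rational partitions of the cells, and a link $I$ has gain $G(I)f(I)/|I|-\Phi(I)$. By (14), lemma 3.1 applies. We obtain nested partitions with mesh tending to zero and $\int_0^\cdot G'\,df_{\pi_k}\to\Phi$ uniformly.

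Insert the points of $\pi_{k+1}\setminus\pi_k$ from left to right. An intermediate partition consists of an initial part of $\pi_{k+1}$, one short link, and a final part of $\pi_k$. The convergence therefore holds along the whole sequence of points, and the interpolants tend uniformly to $F_\Phi$.

*Every sum has this form.* Let $F$ be a sum. By (4) and continuity, it is a uniform limit of ridge estimators $m_j$ with finitely supported weights. Write $m_j=\ell f_j$ on $\mathcal S$ and $\Phi_j=\int_0^\cdot G'\,df_j$. Then $f_j\to f$ uniformly, and
$$m_j(\ell(0),s_2(t))=\Phi_j(t)+s_2(t)f_j(t).$$
So $\Phi_j$ has a uniform limit $\Phi$, and $F=F_\Phi$.

Fix a partition $\pi$ of $J$. Make the weights infinite at its nodes in $(0,1)$, which changes $f_j$ into $f_j+u_j$. Between consecutive nodes, $u_j''$ equals $u_j$ times a nonnegative measure, so $|u_j|$ is convex. At the nodes, $u_j=f-f_j\to0$. Hence the total variation of $u_j$ on $J$ tends to zero. By (iii), $\int_JG'\,d(f_j+u_j)$ is an average of sums (13) over refinements of $\pi$. Letting $j\to\infty$, and then the mesh of $\pi$ tend to zero, gives (14).

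*The constants $\kappa$.* Let $h_I$ be the normalized Haar functions. The variables $\xi_I=\int h_I\,d\beta$ are independent $N(0,1)$ and generate $\beta$. For polygonal $f$, the sums (13) converge to $\int_JG'\,df$. So $\overline R(J)-M(J)$ is a tail variable of the $\xi_I$, and is almost surely a constant $\kappa(J)$. By symmetry, $\underline R(J)-M(J)=-\kappa(J)$, and in particular $\kappa(J)\ge0$. This proves the first assertion.

*Proof of (a).* Let $c<c'<\infty$. Adding an independent linear function turns $\beta$ into a Brownian motion, and does not change the errors
$$\zeta_I=\int_I\big(G'-G(I)/|I|\big)\,d\beta .$$
For $D=[j2^{-k},(j+2)2^{-k}]\cap[0,1]$, put $Z_D=\sup_{I\subset D}|\zeta_I|$. For large $k$, the oscillation of $G'$ on $D$ is at most $Cc'\omega_0(2^{-k})$. Subtract a fixed value of $G'$ on $D$ from both terms of the integrand, and apply the exponential maximal inequality to each. This gives
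$$\mathbb P\big(Z_D>zc'2^{-k}(\log k)^{-1/2}\big)\le4e^{-z^2/C}.$$
For a large absolute constant $C_1$, it follows that
$$\mathbb E\big(Z_D;\,Z_D>C_1c'2^{-k}\big)=O(2^{-k}k^{-2}).$$
The exceptional values $Z_D>C_1c'2^{-k}$ are therefore almost surely summable over $j$ and $k$.

Each interval with $2^{-k-1}<|I|\le2^{-k}$ lies in some $D$ of level $k$, and each $D$ contains at most four such intervals of a partition. Hence $\sum_{I\in\pi}|\zeta_I|\le2C_1c'|J|+o(1)$ as the mesh tends to zero.

*Proof of (b) and (c).* Take $\ell(0)=1$ and
$$\ell'(t)=\varepsilon\sum_{k\ge2}c_k8^{-k}\sin(2\pi64^kt),$$
with $c_k=(\log k)^{-1/2}$ for (b) and $c_k=1$ for (c). For small $\varepsilon$ we have $|\ell'|<\ell$, so this is a separation line. Splitting the series at $64^k\approx1/h$ gives the stated moduli.

Let $I$ be dyadic of length $64^{-k}$. In $\int\ell'h_I$, the $k$-th term contributes $(2/\pi)\varepsilon c_k|I|$ and the later terms contribute zero. The earlier terms contribute at most $(\pi/14+o(1))\varepsilon c_k|I|$ in modulus, since $|\int\varphi h_I|\le\operatorname{Lip}(\varphi)|I|^{3/2}/4$. So on each compact interval $J_0\subset(0,1)$,
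$$\int G'h_I\ge\gamma c_k|I|$$
for large $k$, where $\gamma=\gamma(J_0)>0$.

Call $I$ good if $\xi_I>\sqrt{\log k}$. By the Borel-Cantelli lemma and Fubini's theorem, almost surely almost every point lies in infinitely many good intervals. We can thus cover half of $J\cap J_0$ by finitely many disjoint, arbitrarily short good intervals contained in it. Complete them to a fine partition of $J$. Bisecting the chosen intervals increases (13) by $\sum\xi_I\int G'h_I$. Therefore
$$2\kappa(J)\ge\frac\gamma2\,|J\cap J_0|\,\liminf_kc_k\sqrt{\log k}.$$

This proves (c). In case (b), the admissible $\Psi$ form a convex symmetric set, which is compact by (a). It contains a positive multiple of $t\mapsto|[0,t]\cap J_0|$. Since the corner value is $M(1)+\Psi(1)$, (b) follows. ■

**Remark 3 :** The $C^2$ lines of the form above have $\kappa=0$. For them, the invariance stated in [1] holds in a stronger form: outside one null set, all measures that give uniform convergence give the same sum. We have not determined the set of sums of a typical Matérn path. □

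## Appendix A. Locality of the Matérn Kernels

Let $L=(1-\Delta)^q$ with $q>d/2$, and let $K$ be the kernel of $L^{-1}$. Write $\|\cdot\|_p$ for the norm of $H^p$ and $(\cdot,\cdot)$ for the $L^2$ pairing. Off the diagonal, the kernels of $L$ and $L^{-1}$ are smooth, with exponentially decaying derivatives.

Choose $\chi$ smooth and compactly supported, with values in $[0,1]$, equal to $0$ near $E_1$ and to $1$ near $E_2$. The left side of (3) is $|([L,\chi]u,h)|$. It is thus enough to prove
$$\|u\|_0\le C\sup_{\mathcal X}|u|\qquad\text{and}\qquad\|[L,\chi]u\|_{-q}\le C\|u\|_0 .$$

The first inequality is trivial on the torus. On $\mathbb R^d$, suppose that $\|u_j\|_0=1$, that $Lu_j$ is supported in $\mathcal S$, and that $u_j\to0$ uniformly on $\mathcal X$. The $Lu_j$ are bounded in $H^{-2q}$, so the $u_j$ are relatively compact in $L^2(\mathbb R^d\setminus\mathcal X)$. A limit $u$ has norm $1$, vanishes near $\mathcal S$, and has $Lu$ supported in $\mathcal S$. It is therefore a Schwartz function with $(Lu,u)=0$, a contradiction.

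For the second inequality, normalize $\|u\|_0=1$. Choose smooth cut-offs $0\le\zeta_j\le1$, supported in a fixed compact set disjoint from $E_1\cup E_2$, with derivatives of order $k$ of size $O(2^{jk})$. We require $\zeta_0=1$ near $\operatorname{supp}\nabla\chi$, and $\zeta_{j+1}=1$ within distance $c2^{-j}$ of $\operatorname{supp}\zeta_j$. With $D_j=[[L,\zeta_j],\zeta_j]$,
$$\|\zeta_ju\|_q^2=(Lu,\zeta_j^2u)-\tfrac12(D_ju,u).$$
The first term is $\le0$ by the sign condition in (3). The operator $D_j$ has order $2q-2$, and the kernel of $D_j-\zeta_{j+1}D_j\zeta_{j+1}$ vanishes within $c2^{-j}$ of the diagonal. Thus
$$\|\zeta_ju\|_q\le C^{j+1}\big(1+\|\zeta_{j+1}u\|_{q-1}\big).$$

Put $z_j=1+\|\zeta_ju\|_q$ and $\theta=\max(0,1-1/q)<1$. Interpolation gives $z_j\le C^{j+1}z_{j+1}^\theta$. For fixed $u\in H^q$, the $z_j$ grow at most exponentially. Iteration therefore bounds $z_0$ independently of $u$.

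Finally, $[L,\chi]$ has order $2q-1$, which controls $[L,\chi]\zeta_0u$. The operator $[L,\chi](1-\zeta_0)$ is bounded on $L^2$, because its kernel vanishes near the diagonal. ■

## Appendix B. Convergence for All Measures Outside the RKHS

**Proposition B.1**

*Let $\mathcal S=\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, with the Matérn kernel of integer order $q>d/2$. If the powers of two $n_k$ increase fast enough, then $y=\sum_kn_k^{-q}\cos(n_kx_1)$ satisfies $A(y)<\infty$, although $y\notin\mathcal H$.*

**Proof:** By lemma 2.2, we must bound $\nu\cdot y$ when $\nu$ is aligned and $h=K\nu$ has norm $1$. Then $\sum|\nu_sh(s)|=1$, and $h$ is bounded in the Hölder space $C^{1/4}$.

Let $y_k$ be the $k$-th term and $n=n_k$. Tile the torus by cubes $Q$ of side $2\pi/n$. Take a smooth partition of unity $\theta_Q\ge0$ at this scale, with $\theta_Q$ supported in $3Q$. The cubes with $|h|>n^{-1/2}$ throughout $3Q$ contribute at most $n^{1/2-q}$ to $\nu\cdot y_k$.

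On the other cubes, $|h|\le C_0n^{-1/4}$ throughout $3Q$. The sum of their $\theta_Qy_k$ has $H^{q-1}$ norm $O(1/n)$, so they contribute
$$\sum_Q\big(h,(-\Delta)^q(\theta_Qy_k)\big)+O(1/n).$$
Let $E_Q$ be the uniform distance on $3Q$ from $h$ to the polynomials of degree at most $q$. The function $(-\Delta)^q(\theta_Qy_k)$ is $O(n^q)$ and annihilates these polynomials. Each term is therefore at most $Cn^q\min(|Q|E_Q,\int_{3Q}|h|)$ in modulus.

Put $Z_k=\{n^{-2q}<|h|\le C_0n^{-1/4}\}$, and let $p_Q$ be the proportion of $3Q$ lying in $Z_k$. If $p_Q\le1/2$, the Remez inequality gives $\sup_{3Q}|h|\le C(E_Q+n^{-2q})$. In all cases, each term is thus at most $Cn^q|Q|(p_QE_Q+n^{-2q})$. By the Schwarz inequality,
$$|\nu\cdot y_k|\le C|Z_k|^{1/2}\varepsilon_k+Cn_k^{-1/2},\qquad\varepsilon_k^2=n^{2q}\sum_Q|Q|E_Q^2 .$$

By Taylor's formula and the Plancherel-Pólya inequality, the part of $h$ with frequencies of size $2^j$ contributes to $\varepsilon_k$ at most $C\min\big(2^j/n,(n/2^j)^{q-d/2}\big)$ times its $H^q$ norm. Hence $\sum\varepsilon_k^2\le C$. If $n_k$ increases fast enough, the sets $Z_k$ are disjoint for every $h$. A last application of the Schwarz inequality bounds $\sum_k|\nu\cdot y_k|$. ■
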